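# Sharp Information-theoretic Limits for Community Detection in the Directed Preferential Attachment Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how little homophily suffices to recover every node label in the Directed Preferential Attachment Model of Ke and Honorio, when the expected neighborhood size grows as $m=n^\alpha$. We find the sharp threshold for the homophily parameter $s$ for every $0<\alpha<1$. For $\alpha\le 1/3$ it is $s=(2+2\sqrt{2-2\alpha})\log n/m$, which has the order of the square of the threshold for a Stochastic Block Model with equally many edges. For $\alpha>1/3$ it is $s=(16/((3\alpha-1)n))^{1/3}$, so further edges improve only the constant. Above the threshold, an algorithm using $O(n^2)$ operations succeeds with high probability. Below it, every algorithm fails with high probability.

## 1 Introduction

Community detection is best understood in the Stochastic Block Model (SBM), where exact recovery of the labels has a sharp threshold [1, 2, 9]. Many networks, however, grow one node at a time, and new nodes favor popular ones [3]. Communities were added to preferential attachment by Jordan [6], and Hajek and Sankagiri [5] studied their recovery when each node brings a fixed number of edges. More recent work recovers the labels of early nodes and hubs in sparse growing networks [10, 11]. In the setting of [11], consistent recovery of the whole network is impossible. Dense preferential attachment has been studied for multigraphs without labels, see [8].

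The Directed Preferential Attachment Model (DPAM) of Ke and Honorio [7] has an unusual feature. A new node follows $m$ earlier nodes on average but cannot follow anyone twice. Connection probabilities are therefore capped at one, and the surplus is shared evenly among the other nodes. Theorem 5 of [7] gives a non-recoverability condition in terms of $(s+1)/m$. That condition forces $m>n^2/16$, so it is never met when $m<n$ and $n\ge16$. We know of no other bound for this model, in either direction.

Our question is whether preferential attachment hides weak homophily or amplifies it. The SBM gives a benchmark. By [9], exact recovery of a planted bisection is possible precisely when a node fails to have a strict majority of its neighbors in its own class with probability $o(1/n)$. With average degree $2m$ and edge probabilities in the ratio $1+s$, this puts the threshold at $s=2\sqrt{\log n/m}$.

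We determine the DPAM threshold, including its constant, for all polynomial neighborhood sizes. The DPAM needs polynomially less homophily than the SBM when $\alpha<2/3$, and polynomially more when $\alpha>2/3$. The gain comes from the *missing* edges of nodes that almost everyone follows. The loss comes from the first $n^{1/3}$ or so arrivals, whose own choices reveal little.

Several of our tools are standard. Single-label flips and Hellinger exponents come from the SBM literature [1, 2, 9], and labeling an early node from its followers appears in [5]. We also use second-moment planting, and a discrete form of Tanaka's local-time argument. Table 1 lists the results.

**Table 1:** Exact recovery thresholds for $s$ when $m=\lfloor n^\alpha\rfloor$.

| Model | Range | Our Result | Previous Result | Thm. No. |
|---|---|---|---|---|
| SBM | $0<\alpha<1$ | | $2\sqrt{\log n/m}$ [9] | |
| DPAM | $0<\alpha\le\frac13$ | $(2+2\sqrt{2-2\alpha})\frac{\log n}{m}$ | None applicable | Thm. 1 |
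| DPAM | $\frac13<\alpha<1$ | $\left(\frac{16}{(3\alpha-1)n}\right)^{1/3}$ | None applicable | Thm. 2 |

## 2 Directed Preferential Attachment Model

This section recalls the model and presents our algorithm. Put $L=\log n$ and $N=n-m$. We number the first $m$ nodes $1-m,\dots,0$ and call them the *founders*, $F$. The nodes $1,\dots,N$ are the *arrivals*.

**Definition 1 (DPAM [7]).** The labels $y_j\in\{\pm1\}$ are independent and uniform, and there are no edges among founders. At time $u=1,\dots,N$, each node $j<u$ has weight $d_j(u)=1+\sum_{v<u}A_{jv}$. Let
$$x_j\propto d_j(u)\,(1+s\mathbf 1[y_j=y_u]),\qquad \sum_{j<u}x_j=m .$$
The edges $A_{ju}$ are then drawn independently with probabilities
$$p_j=\min(1,x_j+\lambda),$$
where $\lambda\ge0$ is the least number for which $\sum_j p_j=m$.

By the optimality conditions, $p/m$ is the Euclidean projection onto the capped simplex that is prescribed in [7]. As there, the learner sees the matrix $A$, and hence the arrival order. We take $m$ and $s$ as known. Since $Y$ and $-Y$ give the same law of $A$, *exact recovery* means $\hat Y\in\{Y,-Y\}$.

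Arrival $u$ *misses* founder $j$ if $A_{ju}=0$. The *share* of node $j$ is $\theta_j(u)=d_j(u)/u\in[1/u,1]$. We also write
$$\mu_j(u)=1-\theta_j(u),\qquad \zeta_j(u)=A_{ju}-\theta_j(u).$$
Let $N'=\lceil N/2\rceil$ and $u_{\rm late}=\lceil n/L^2\rceil$. Let $u_*=\lceil m/2\rceil$ if $\alpha\le1/3$, and $u_*=\lceil L^6/s\rceil$ otherwise. A founder $j$ *agrees* with a set $S\subseteq F\setminus\{j\}$ if
$$\frac1{|S|}\sum_{u\ge N'}\sum_{i\in S}\zeta_i(u)\zeta_j(u)>(ns^2)^{3/4}.$$

> **Algorithm 1.**
>
> 1. *Founders.* Let $S_0=\{j\in F:\mu_j(N')\le sL^4\}$ and $j_0=\min S_0$. Let $S_1$ consist of $j_0$ and the members of $S_0$ that agree with $\{j_0\}$. Give label $+1$ to $S_1$ and to the founders that agree with $S_1$. Give label $-1$ to the other founders.
> 2. *Arrivals $u\ge u_*$.* If $\alpha\le1/3$, count the misses of $u$ among the founders with $\mu_j(u)\le s$, and put $u$ in the class that it misses less often. If $\alpha>1/3$, set $\hat y_u=\operatorname{sign}\sum_{j\in F}\hat y_j\zeta_j(u)$.
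> 3. *Arrivals $k<u_*$.* With $\hat\lambda_u=\frac1{u-1}\sum_{1\le i<u}\zeta_i(u)$, set $\hat y_k=\operatorname{sign}\sum_{u\ge u_{\rm late}}\hat y_u(\zeta_k(u)-\hat\lambda_u)$.

The algorithm uses $O(n^2)$ arithmetic operations.

## 3 Small Neighborhoods

We first treat $m\le n^{1/3}$, where the last arrivals are the hardest to label.

**Theorem 1.** *Fix $0<\alpha\le1/3$ and $c>0$. Consider the DPAM with $m=\lfloor n^\alpha\rfloor$ and $s=c\log n/m$.*

*(a) If $c>2+2\sqrt{2-2\alpha}$, Algorithm 1 achieves exact recovery with probability tending to one.*

*(b) If $c<2+2\sqrt{2-2\alpha}$, every algorithm achieves exact recovery with probability tending to zero.*

The mechanism is as follows. The cap takes weight from a typical founder until it just ceases to bind. After that, the founder's share decays very slowly. A late arrival then misses a typical founder with probability about $\log(n/m)/m$ if their labels agree, and about $s+\log(n/m)/m$ if they differ. The two miss counts differ in mean by $ms/2$, while their variances have order $\log n$. In the SBM, the corresponding variances have order $m$.

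## 4 Large Neighborhoods

When $\alpha>1/3$, the obstacle moves to the early arrivals.

**Theorem 2.** *Fix $1/3<\alpha<1$ and $c>0$. Consider the DPAM with $m=\lfloor n^\alpha\rfloor$ and $s=cn^{-1/3}$.*

*(a) For every $c$, Algorithm 1 mislabels at most $n^{1/3+o(1)}$ nodes, up to a global sign, with probability tending to one. If $c^3>16/(3\alpha-1)$, it achieves exact recovery with probability tending to one.*

*(b) If $c^3<16/(3\alpha-1)$, every algorithm achieves exact recovery with probability tending to zero.*

Informally, each of the first $1/s$ arrivals makes only a few informative choices, so it must be identified by its followers. The redistributed surplus raises its share to about
$$\theta_*=\tfrac s2\log(ms).$$
The vote of its followers is wrong with probability about $\exp(-ns^2\theta_*/8)$. The threshold is the point where this probability equals $s$.

## 5 Concluding Remarks

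For small neighborhoods, recovery in the DPAM is governed by the product $ms$. For large ones it is governed by $ns^3$. Both laws rely on the capping rule of [7], and another rule may give other thresholds. We have not treated the critical values of $c$, more than two communities, or a hidden arrival order. The range $m=\Theta(\log n)$ also remains open, since our expansions need $s\to0$.

## Appendix A. Directed Preferential Attachment Model

*Case I* is the setting of Theorem 1 and *Case II* that of Theorem 2, each with an arbitrary fixed $c>0$. In both cases $s$ is polynomially small, $ms\to\infty$ and $ns^3\ge c^3$.

Constants may depend on $\alpha$ and $c$, and $\tilde O$ hides powers of $L$. Error terms are uniform over nodes and times, and "w.h.p." means with probability $1-o(1)$. We use Freedman's inequality [4] in the following form. A martingale with increments bounded by $b$ and total conditional variance at most $v$ stays within $O(\sqrt{vL}+bL)$ of its start, with probability at least $1-n^{-3}$.

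### A.1 Regular Times

Let $\mathcal H_u$ record the labels of the nodes $j<u$ and the edges among them. Let $\mathcal H_u^+$ also record $y_u$. At time $u$, put
$$W=\sum_{j<u}d_j,\quad W_y=\sum_{j<u:\,y_j=y}d_j,\quad D=W-mu,\quad Z=\sum_{j\in F}\mu_j,\quad \Theta=\sum_{1\le j<u}\theta_j=Z+\frac Du .$$
If $y_u=y$, then $x_j=g\theta_j(1+s\mathbf 1[y_j=y])$ with $g=mu/(W+sW_y)$. A superscript shows the dependence on $y$, and a bar averages over $y=\pm1$. We write $\lambda_u$ for the realized value of $\lambda$ at time $u$.

Let $q_j=1-p_j$, and call $j$ *capped* if $q_j=0$. The expected number of misses is
$$X=\sum_{j\in F}q_j=\sum_{1\le j<u}p_j\le u-1 .$$
Shares evolve by
$$\theta_j(u+1)-\theta_j(u)=\zeta_j(u)/(u+1).\tag{1}$$

Put $u_0=\lceil L^5\rceil$ and $\omega_u=1+s\min(u,m)$. A time $u\ge u_0$ is *regular* if each class has $m/2\pm\sqrt{mL}$ founders, $Z\le L^3\omega_u$, and $|D/u-1|\le1/L$.

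**Lemma 1.** *We have $\mathbb EZ(u)=O(L\omega_u)$, and w.h.p. all times in $[u_0,N]$ are regular.*

*Proof.* We claim that always
$$X\le Z+2D_+/u+2s\min(u,m).\tag{2}$$
Indeed $1-g\le s+D_+/(mu)$, and
$$q_j\le(\mu_j+(1-g)\theta_j-\lambda)_+\le\mu_j+(1-g-\lambda)_+ .$$
Summing over founders gives (2) if $u\ge m$ or $\lambda\ge1-g$. Otherwise $g<1$, and summing $p_j$ over arrivals gives $X\le(1+s)\Theta+u(1-g)$. This implies (2), because $\Theta\le u<m$.

The process $D(u)-(u-1)$ is a martingale started at zero, whose steps have conditional variance at most $2\bar X$. Since $X\le u-1$, we get $\mathbb ED_+/u\le2$.

By (1), the drift of $Z$ is $(\bar X-Z)/(u+1)$. Hence (2) gives $\mathbb EZ(\tau)=O(L\omega_U)$ for every stopping time $\tau\le U$. So $\max_{u\le U}Z>L^3\omega_U/2$ has probability $O(L^{-2})$.

Now (2) also gives $\mathbb EX=O(L\omega_u)$. By Doob's inequality, $\max_{u\le U}|D-(u-1)|>U/(4L)$ has probability $O(L^3(1/U+s))$. Sum both bounds over dyadic $U\ge u_0$. The class sizes follow from Hoeffding's inequality. ∎

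From now on, all processes are stopped at the first irregular time after $u_0$. They are also stopped at the first failure of any other $\mathcal H_u$-measurable bound that has been shown to hold w.h.p. This costs $o(1)$ in probability overall.

**Lemma 2.** *At a regular time, the following hold for either value $y$ of $y_u$, whatever the labels of the earlier arrivals.*

*(a) $g=1-s/2-(1+o(1))/m+\tilde O(s^2+s/\sqrt m)$. In particular, $1-g$ and $(1+s)g-1$ are both $(1+o(1))s/2$.*

*(b) $\lambda\le(1-g)m/(m+u-1)$. Hence $\eta:=1-g-\lambda\ge s\min(u,m)/(5m)$.*

*(c) If $y_j\ne y$, then $q_j=g\mu_j+\eta$. If $y_j=y$, then $p_j\ge\theta_j$. In both cases $|p_j-\theta_j-\lambda|\le s\theta_j$.*

*(d) At least $(m+u)/4$ nodes are uncapped, and $\frac14(m+u)\lambda\le\sum_j(x_j-1)_+\le(m+u)\lambda$.*

*(e) $X=O(L^3\omega_u)$. In Case II, $\lambda=(1+o(1))s/2$ for $u\le m/L^4$.*

*Proof.* (a) Use $W/(mu)=1+(1+o(1))/m$ and $W_y/(mu)=1/2+\tilde O(m^{-1/2}+s)$.

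(b) Every node has $p_j\ge g\theta_j+\min(\lambda,1-g)$. Summing and using $W\ge mu$ gives
$$\min(\lambda,1-g)\le(1-g)\frac m{m+u-1}<1-g .$$

(c) The first two claims follow from (a) and (b), and so does the third for uncapped nodes. A capped node has $\theta_j\ge1-2s$ and $-\lambda\le p_j-\theta_j-\lambda\le x_j-\theta_j$, which gives the third claim for it too.

(d) Founders of label $-y$ are uncapped. So are arrivals with $\theta_j\le1/2$, and at most $2\Theta=o(u)$ arrivals have a larger share. The terms $p_j-\min(1,x_j)$ sum to $\sum_j(x_j-1)_+$. They lie in $[0,\lambda]$, and equal $\lambda$ for uncapped nodes.

(e) The first claim is (2). By (c), $m\eta/3\le X$, so $\eta=o(s)$ in the stated range. ∎

Let $\Phi(t)=\sum_j\min(1,x_j+t)$, so that $\Phi(\lambda)=m$. By (d), $\Phi$ has slope at least $(m+u)/4$ on $[0,\lambda]$. If another such function has $\Phi'(\lambda')=m$ with $\lambda'\le\lambda$, then
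$$\lambda-\lambda'\le\frac{4\,|\Phi(\lambda')-\Phi'(\lambda')|}{m+u}.\tag{3}$$

### A.2 Lower Bounds on Shares

**Lemma 3.** *Fix $v_0\ge u_0$, a node $j<v_0$, $z>0$ and $t\in\mathbb R$. Given $\mathcal H_{v_0}$, with probability at least $1-e^{-t}\min(1,v_0/z)^{d_j(v_0)}$,*
$$e^{1/L}\theta_j(u)>\sum_{v_0\le v<u}\frac{\lambda_v}{z+v+1}-\frac tz\qquad\text{for all }u\ge v_0 .$$
*Moreover, w.h.p. every founder has $\theta_j(u)\ge L^{-17}$ for all $u\ge u_0$.*

*Proof.* Let $\gamma=1-L^{-2}$, $a_u=z/(z+u^\gamma)$ and
$$\Gamma_u=(1-a_u)^{d_j(u)}\exp\Big(\sum_{v_0\le v<u}\lambda_va_{v+1}\Big).$$
The derivative of $\log(1-a_u)$ in $u$ is $\gamma a_u/u$. Therefore
$$\log\frac{1-a_{u+1}}{1-a_u}\le\frac{\gamma(1+1/u)a_{u+1}}u\le\frac{(1-s)a_{u+1}}u .$$
Given $\mathcal H_u^+$, the mean of $(1-a_{u+1})^{A_{ju}}$ is at most $e^{-a_{u+1}p_j}$, and $p_j\ge(1-s)d_j/u+\lambda$. Thus $\Gamma$ is a nonnegative supermartingale. It starts at or below $\min(1,v_0/z)^{d_j(v_0)}$. Since $(1-a_u)^{d_j}\ge\exp(-e^{1/L}z\theta_j)$, a failure of the stated bound forces $\Gamma_u\ge e^t$. The maximal inequality proves the first claim.

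For the second, take $v_0=u_0$, $z=L^{16}$ and $t=-1$. In expectation at most $u_0^2$ founders are missed before time $u_0$, and the others have $d_j(u_0)=u_0$. The total failure probability is $O(u_0^3/z+m(u_0/z)^{u_0})=o(1)$. ∎

### A.3 The First and Last Steps of Algorithm 1

**Lemma 4.** *W.h.p. Step 1 labels all founders correctly, up to a global sign.*

*Proof.* By regularity, $|F\setminus S_0|=O(m/L)$. After time $N'$, the total drift of any share is at most $2s$. So by (1) and Freedman's inequality, w.h.p. $\mu_j(u)\le2sL^4$ for all $j\in S_0$ and $u\ge N'$.

Given $\mathcal H_u^+$, the $\zeta_j$ are independent. For a founder $j$, the mean of $\zeta_j$ is nonnegative if $y_j=y_u$. Otherwise it equals $\lambda-(1-g)\theta_j\le-s\theta_j/3$, because $\lambda=O(sm/n)$ and $\theta_j\ge L^{-17}$. Given $\mathcal H_u$, the mean of $\zeta_i\zeta_j$ is therefore at most $0$ if $y_i\ne y_j$, and at least $s^2\theta_i\theta_j/18$ if $y_i=y_j$.

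For $i,j\in S_0$, the conditional second moment of $\zeta_i\zeta_j$ is $\tilde O(s^2)$. Hence the agreement statistic is within $\tilde O(\sqrt{ns^2})$ of the sum of its conditional means. That sum is at most $0$ for different labels, and at least $ns^2L^{-18}$ for equal labels. So w.h.p. $S_1=\{j\in S_0:y_j=y_{j_0}\}$.

The latter set is $\mathcal H_{N'}$-measurable and has at least $m/3$ members. The average of $\zeta_i$ over it has conditional second moment $\tilde O(s/m)+4s^2=\tilde O(s^2)$. Since $|\zeta_j|\le1$, the same estimate applies to every other founder $j$. ∎

**Lemma 5.** *Suppose that Steps 1 and 2 are correct w.h.p. Let $\theta_-$ be deterministic, with $\theta_-=\Omega(s)$ and $\theta_-=o(1)$. Suppose that w.h.p. $\theta_k(u)\ge\theta_-$ for all $1\le k<u_*$ and $u\ge u_{\rm late}$. Then Step 3 makes an error with probability at most*
$$u_*\exp\big(-(1-o(1))ns^2\theta_-/8\big)+o(1).$$

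*Proof.* Let $u\ge u_{\rm late}$. By Lemma 2, given $\mathcal H_u^+$, the difference $\hat\lambda_u-\lambda_u$ has mean $\tilde O(s^2m/n)$ and variance $\tilde O(sm/n^2)$. So w.h.p. $\sum_uy_u(\hat\lambda_u-\lambda_u)=o(ns\theta_-)$.

Put $T_u=y_ky_u(\zeta_k(u)-\lambda_u)$, and note that $\lambda=\tilde O(sm/n)=o(\theta_-)$. If $k$ is uncapped, then given $\mathcal H_u^+$, the mean of $T_u$ is $(1+o(1))s\theta_k/2$. Hence
$$\log\mathbb E[e^{-sT_u/2}\mid\mathcal H_u^+]\le-(1-o(1))\frac{s^2\theta_k}4+p_k\Big(e^{s/2}-1-\frac s2\Big)=-(1-o(1))\frac{s^2\theta_k}8 .$$
If $k$ is capped for $y_u=y_k$, then $\theta_k\ge1/2$, and for that label $e^{-sT_u/2}\le1+o(s^2)$. Averaging with the other label gives at most $e^{-s^2/40}$.

In all cases, $\mathbb E[e^{-sT_u/2}\mid\mathcal H_u]\le\exp(-(1-o(1))s^2\theta_-/8)$. An error at $k$ requires $\sum_uT_u\le o(ns\theta_-)$. Markov's inequality and a union bound finish the proof. ∎

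### A.4 Flipping One Label

Fix an arrival $k$. A prime marks a quantity computed from the same edges with $y_k$ reversed. The likelihood ratio of the flipped labeling to the true one is
$$\ell_k=\prod_{u\ge k}\prod_{j<u}r_{ju},\qquad r_{ju}=\begin{cases}p_j'/p_j&\text{if }A_{ju}=1,\\ q_j'/q_j&\text{if }A_{ju}=0.\end{cases}$$
Write $\ell_k^{\rm in}$ for the product of the factors with $u=k$. Maximum likelihood is optimal for exact recovery under the uniform prior. To prove impossibility, it therefore suffices to show that w.h.p. some $\ell_k>1$.

To each factor we attach the squared Hellinger distance
$$h^2=\tfrac12\big(\sqrt p-\sqrt{p'}\big)^2+\tfrac12\big(\sqrt q-\sqrt{q'}\big)^2\le|p-p'| .$$

**Lemma 6.** *Let $\ell$ be the product of a predictable set of factors, whose edges are drawn with their probabilities $p_j$. Let $H$ be the sum of their values $h^2$.*

*(a) If $H\to0$ in probability, then $\ell\to1$ in probability.*

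*(b) If all the factors belong to one time $u$ and have $h^2\le1/2$, then $\mathbb P(\ell\ge e^{-4H}/4\mid\mathcal H_u^+)\ge e^{-4H}/4$.*

*Proof.* Each factor has conditional means $\mathbb Er\le1$ and $\mathbb E\sqrt r=1-h^2$. For (a), stop the product just before the sum exceeds $\epsilon$. The stopped product has $\mathbb E\sqrt\ell\ge1-\epsilon$, so $\mathbb E(1-\sqrt\ell)^2\le2\epsilon$. For (b), apply the Paley–Zygmund inequality to $\sqrt\ell$, whose mean is at least $e^{-2H}$. ∎

At a regular time $u>k$ we have $|1/g-1/g'|=s\theta_k/m$, and so $\|x-x'\|_1=O(s\theta_k)$. By (3), $|\lambda-\lambda'|=O(s\theta_k/(m+u))$. Thus $|p_k-p_k'|=O(s\theta_k)$, and for $j\ne k$,
$$|p_j-p_j'|\le|x_j+\lambda-x_j'-\lambda'|=O\Big(s\theta_k\Big(\frac{\theta_j}m+\frac1{m+u}\Big)\Big).\tag{4}$$

## Appendix B. Small Neighborhoods

Here $ms=cL$. Put $a=1-\alpha$, $b=a+c$ and $I=(\sqrt b-\sqrt a)^2/2$. Then $I-1$ has the same sign as $c-2-2\sqrt{2-2\alpha}$.

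### B.1 Shares of Typical Founders

**Lemma 7.** *In Case I, the following hold w.h.p.*

*(a) $\sum_{m/2\le u<Km}\lambda_u\ge ms/4$, where $K$ is an absolute integer constant.*

*(b) All but $o(m)$ founders satisfy*
$$\mu_j(u)\le\frac s2+\frac{\log(u/m)}m+o(s)\qquad\text{for all }u\ge m/2,$$
*with equality for all $u\ge mL^2$.*

*Proof.* Let $u_1=\lceil m/L^6\rceil$, and let $G$ be the set of founders not missed before time $u_1$. Then $|F\setminus G|\le u_1Z(u_1)\le2m/L^3$. Put $Z_G=\sum_{j\in G}\mu_j$. Since $\sum_j(\theta_j-p_j)=D/u$, Lemma 2(c) gives
$$\sum_{j\in G}(q_j-\mu_j)=\frac Du+\sum_{j\notin G}(p_j-\theta_j)\le u\lambda+2 .$$
The martingale part of $Z_G$ after time $u_1$ has variance $\tilde O(1/m)$. Hence w.h.p.
$$Z_G(u)\le\sum_{u_1\le v<u}\lambda_v+O(\log L)\qquad(u_1\le u\le mL).\tag{5}$$

(a) By Lemma 2(b), $\sum_{u_1\le v<m/2}\lambda_v\le(\frac12\log\frac32+o(1))ms\le0.21\,ms$. If (a) fails, then (5) gives $Z_G\le0.47\,ms$ up to time $Km$.

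A founder has $x_j^{y_j}-1\ge(1-o(1))s/2-(1+s)\mu_j$. Summing over $G$ and using Lemma 2(d) for both labels gives $\bar\lambda\ge ms/(100(m+u))$. For $K$ large, the sum of $\bar\lambda$ over $[m/2,Km)$ then exceeds $ms/3$. But $\sum_u(\lambda_u-\bar\lambda)$ is a martingale of variance $O(ms^2)=o(1)$. So (a) fails with probability $o(1)$.

(b) Let $u_2=\lceil m/\sqrt L\rceil$. By (5), $Z_G(u_2)=O(\sqrt L)$, so all but $o(m)$ founders have $\mu_j(u_2)\le s/2$. Fix such a founder, put $f=\mu_j-s/2$, and stop if $\mu_j$ exceeds $(1+2/c)s$. Until then, Lemma 2(a) gives
$$q_j^y=\Big(\mu_j-\frac{yy_js}2+\frac{1+o(1)}m-\lambda^y\Big)_+ .\tag{6}$$
Writing $f_-=\max(-f,0)$, we obtain
$$\max\Big(\frac{f_-}2,\frac{1-o(1)}m\Big)-\bar\lambda\ \le\ \bar q_j-\mu_j\ \le\ \frac{f_-}2+\frac{1+o(1)}m .\tag{7}$$
The drift of $f$ is $(\bar q_j-\mu_j)/(u+1)$. Its martingale part has total variance $O(s/u_2)=O(s^2/\sqrt L)$, so it stays within $sL^{-1/8}$ with probability $1-o(1)$. We work on this event.

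Summing the upper bound in (7) from the last time at which $f\le0$ gives
$$f(u)\le\frac1{u_2}+(1+o(1))\frac{\log(u/u_2)}m+o(s)=\frac{\log(u/m)}m+o(s).$$
In particular, the stop never occurs.

Next, $\sum_{u\ge mL}\bar\lambda/u=O(s/L)$. If $f<-s/\sqrt{\log L}$ held throughout $[mL,mL^2]$, then (7) would raise $f$ by $\Omega(s\sqrt{\log L})$ over that interval. This is impossible, because $f\ge-s/2$. So $f\ge-o(s)$ at some time in the interval. Summing the lower bound in (7) from that time gives $f(u)\ge\log(u/m)/m-o(s)$. Markov's inequality bounds the number of exceptional founders. ∎

A founder is *typical at time $u$* if it obeys the bounds of Lemma 7(b) at that time, with a fixed deterministic choice of the error terms. This property is $\mathcal H_u$-measurable.

### B.2 Proof of Theorem 1(a)

Here $I>1$ and $c>4$. Step 1 is correct by Lemma 4.

In Step 2, every typical founder has $\mu_j\le s$ and is counted. The other counted founders contribute $o(ms)=o(L)$ expected misses. Let $\Lambda_=$ and $\Lambda_{\ne}$ be the means, given $\mathcal H_u^+$, of the miss counts in the class of $u$ and in the other class. When $\Lambda_{\ne}\ge\Lambda_=$, the Chernoff bound gives error probability at most $\exp(-(\sqrt{\Lambda_{\ne}}-\sqrt{\Lambda_=})^2)$.

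For $m/2\le u<mL^2$, equation (6) gives $\Lambda_==o(L)$. Lemma 2(b) gives $\eta\ge(1-o(1))s/6$, so $\Lambda_{\ne}\ge(1-o(1))cL/12$. These arrivals contribute total error probability at most $mL^2n^{-c/12+o(1)}=o(1)$.

For $u\ge mL^2$, we have $\lambda=o(s)$. With $t=\log(u/m)/L\le a$, equation (6) gives
$$\Lambda_==(t+o(1))L/2,\qquad\Lambda_{\ne}=(t+c+o(1))L/2 .$$
Since $\sqrt{t+c}-\sqrt t$ decreases in $t$, each error probability is at most $n^{-I+o(1)}=o(1/n)$.

For Step 3, apply Lemma 3 with $v_0=u_*$, $z=Km$ and $t=0.4L$. Together with Lemma 7(a) and $u_*n^{-0.4}\to0$, it shows that w.h.p. all arrivals $k<u_*$ have $\theta_k(u)\ge\theta_-:=L/(20Km)$ for $u\ge Km$. As $m^3\le n$, we have $ns^2\theta_-=\Omega(L^3)$. Lemma 5 completes the proof. ∎

### B.3 Proof of Theorem 1(b)

Here $I<1$. Let $u\ge N'$, condition on $\mathcal H_u^+$, and let $G_u$ be the set of typical founders. By (6), a founder in $G_u$ is missed with probability $(a+o(1))L/m$ if its label is $y_u$, and $(b+o(1))L/m$ otherwise. Reversing $y_u$ exchanges these values.

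The two miss counts in $G_u$ are independent. A count of mean $\Lambda$ takes a value $r=O(L)$ with probability $e^{-\Lambda+o(L)}\Lambda^r/r!$. Fix a small $\delta>0$ and let $r=\lfloor\sqrt{ab}\,L/2\rfloor$. By Stirling's formula, with probability $n^{-I-O(\delta)}$ there are exactly $r$ misses in the other class and $r+\lfloor\delta L\rfloor$ in the class of $u$. On this event, the factors of $\ell_u^{\rm in}$ from $G_u$ multiply to $(b/a)^{\delta L}e^{o(L)}$.

Founders in $G_u$ are uncapped for both labels. So Lemma 2(d) gives
$$(m+u)\lambda^y\le4s(|F\setminus G_u|+\Theta)=o(L).$$
By Lemma 2(c), $\sum_{j\notin G_u}|p_j^+-p_j^-|=o(L)$, with each term $O(s)$. By Lemma 6(b), the other factors of $\ell_u^{\rm in}$ multiply to at least $e^{-o(L)}$ with probability at least $e^{-o(L)}$, independently of the above.

For $\delta$ small, there is thus a $\delta'>0$ such that $\ell_u^{\rm in}\ge n^{\delta'}$ has conditional probability at least $n^{-1+\delta}$ at each $u\ge N'$. W.h.p. this happens at some time. Let $k$ be the first such time.

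By (4), the factors of $\ell_k$ with $u>k$ have $H=O(s\sum_{u>k}\theta_k(u))$. The share of $k$ starts at $O(1/n)$ and has drift at most $(s\theta_k+O(L/n))/(u+1)$, so its mean stays $O(L/n)$. Hence $\mathbb EH=O(sL)\to0$. By Lemma 6(a), w.h.p. $\ell_k\ge n^{\delta'}/2>1$. ∎

## Appendix C. Large Neighborhoods

Here $ms$ is polynomially large. Put
$$J=ns^2\theta_*=\Big(\frac{c^3(3\alpha-1)}6+o(1)\Big)L,$$
so that the threshold in Theorem 2 corresponds to $J/8=L/3$. Let $v_0$ be within a fixed power of $L$ of $1/s$, and let $0\le z\le v_0$. Lemma 2(b) and (e) give
$$\sum_{v_0\le v<u}\frac{\lambda_v}{z+v+1}\le(1+o(1))\theta_*,\qquad\text{with equality for }u\ge m.\tag{8}$$

### C.1 Proof of Theorem 2(a)

Step 1 is correct by Lemma 4. Let $u\ge u_*$, so that $\omega_u\ge L^6$. By Lemma 2, the mean of $y_u\sum_{j\in F}y_j\zeta_j(u)$ given $\mathcal H_u^+$ is at least
$$\sum_{j\in F:\,y_j\ne y_u}\big(\eta-(1-g)\mu_j\big)\ge\frac{m\eta}3-sZ\ge\frac{\omega_u}{20}.$$
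Its variance is at most $X=O(L^3\omega_u)$. By Bernstein's inequality, Step 2 mislabels $u$ with probability $e^{-\Omega(L^3)}$. Since $u_*=n^{1/3+o(1)}$, this proves the first claim.

Apply Lemma 3 with $v_0=u_*$, $z=L/s$ and $t=L$. By (8), Lemma 5 applies with $\theta_-=(1-o(1))\theta_*$. Step 3 fails with probability at most $n^{1/3+o(1)}e^{-J/8}+o(1)$, which tends to zero when $c^3>16/(3\alpha-1)$. ∎

### C.2 Time Spent Near the Cap

Reversing one label slightly moves every later probability. This can make an observed miss impossible, and then the likelihood ratio vanishes. The next lemma controls this effect. Define
$$\Delta=\frac{s^2L^2}m,\qquad V_j=1-x_j^{y_j}-\lambda^{y_j},\qquad\psi(v)=\min\Big(\Delta,\frac{\Delta^2}{|v|}\Big)\mathbf 1[v>-\Delta].$$

**Lemma 8.** *In Case II, $\Psi:=\sum_{u\ge u_0}\sum_{j:\,\theta_j(u)>1/2}\psi(V_j(u))\to0$ in probability.*

*Proof.* An arrival $j\ge u_0$ starts with share at most $1/u_0$, and its total drift is $O(sL)$. By (1) and Azuma's inequality, w.h.p. none of these arrivals ever reaches share $1/2$. The earlier arrivals contribute at most $u_0n\Delta=\tilde O(n^{1/3}/m)=o(1)$.

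It remains to treat the founders. Let $M_j=u\mu_j$ be the number of times $j$ has been missed. Put
$$\epsilon=(1-\alpha)/10,\qquad U_1=\lceil n^{2/3-2\epsilon}\rceil,\qquad U_2=\max(U_1,\lceil mn^\epsilon\rceil).$$

**Times $u<U_1$.** These contribute at most $mU_1\Delta=\tilde O(n^{-2\epsilon})$.

**Times $U_1\le u<U_2$.** Assume that this range is nonempty. At most $4Z(U_1)/s=\tilde O(U_1)$ founders have $M_j(U_1)>sU_1/4$. They contribute $\tilde O(U_1U_2\Delta)=\tilde O(n^{-\epsilon})$.

By Lemma 2(a), there is a deterministic $\kappa=\tilde O(1/m+s^2)$, with $\kappa\ge1/m+s^2$, that bounds both $|g-1+s/2|$ and $|(1+s)g-1-s/2|$. Consider any other founder. As long as $\mu_j\le s/2-3\kappa$, we have $V_j\le-\kappa\le-\Delta$. Then $\psi(V_j)=0$, only arrivals of the other class can miss $j$, and $\bar q_j\le s/2$.

By Freedman's inequality, w.h.p. all these founders satisfy
$$M_j(u)\le\frac{su}2-\frac{sU_1}4+\tilde O\big(\sqrt{sU_2}\big)$$
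up to and including the first time that the condition fails. Since $3\epsilon<1/3$ and $\alpha+5\epsilon<1$, the term $sU_1$ is polynomially larger than $\kappa U_2+\sqrt{sU_2}$. So the condition never fails in this range, and these founders contribute zero.

**Times $u\ge U_2$.** Fix a founder $j$, and evaluate $g$ and $\lambda$ at $y=y_j$. Put $\rho=(1+s)g$ and
$$Q_j=\frac{uV_j}\rho=M_j-\beta-\frac{u\lambda}\rho,\qquad\beta=u-\frac{W+sW_y}{m(1+s)} .$$
Write $\nabla$ for the change from time $u$ to time $u+1$. We bound in turn the steps of $Q_j$, its drift, and its number of visits to a unit window.

*Steps.* By Bernstein's inequality, w.h.p. every arrival in this range has in-degree $m+\tilde O(\sqrt{ms})$, makes $\tilde O(ms)$ misses, and follows $\tilde O(ms)$ arrivals. Then $\nabla W_y=(1+o(1))m/2$ and $\nabla\beta=(1+o(1))s/2$.

By (1), the vectors $\theta$ and $x$ change by $\tilde O(ms/u)$ in $\ell^1$, and $\nabla g=\tilde O(s/u)$. Since $\lambda\le ms/u$, inequality (3) gives $\nabla\lambda=\tilde O(ms/u^2)$. Hence
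$$\nabla(u\lambda/\rho)=\tilde O(ms/u)=o(s),\qquad\nabla Q_j=(1-A_{ju})-(1+o(1))s/2 .\tag{9}$$

*Drift.* With $\pi=W_y/W$, we have
$$\bar x_j=\theta_j\frac{mu}W\cdot\frac12\Big(\frac{1+s}{1+s\pi}+\frac1{1+s(1-\pi)}\Big)=\theta_j\frac{mu}W\big(1+O(s^2)\big).$$
It follows that
$$\bar q_j\ge1-\bar x_j-\bar\lambda\ge\mu_j+(1-o(1))\theta_j/m-O(s^2+ms/u).$$
With expectations taken given $\mathcal H_u$,
$$\mathbb E\nabla\beta-\frac\beta u=\frac{(W/u-\mathbb E\nabla W)+s(W_y/u-\mathbb E\nabla W_y)}{m(1+s)}=o(1/m)+O(s^2).$$
Here we used $\mathbb E\nabla W=m+1$ and $\sum_i|\theta_i-\bar p_i|=O(ms)$.

So the drift of $M_j-\beta$ is at least $(M_j-\beta)/u+(\theta_j-o(1))/m-O(s^2+ms/u)$. If $\theta_j<1/2$, the first term exceeds $1/3$. Otherwise the second term is nonnegative. We conclude that
$$\mathbb E[\nabla(M_j-\beta)\mid\mathcal H_u]\ge-O(s^2+ms/u)\qquad\text{whenever }Q_j\ge-2.\tag{10}$$
The conditional variance of $\nabla\beta$ is $\tilde O(s/m)+O(s^2)$, so that of $\nabla(M_j-\beta)$ is $O(\mu_j+s)$.

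*Visits.* For an integer $i$ with $-1\le i\le n$, let $\nu_{ji}$ count the times in $[U_2,N)$ at which $j$ is missed while $Q_j\in[i-1,i+1)$. Let $\phi$ vanish to the left of $i-1$ and have second derivative $\mathbf 1_{[i-1,i+2]}$. Its derivative $\dot\phi$ lies in $[0,3]$, and vanishes below $-2$.

By convexity, $\nabla\phi(Q_j)\ge\dot\phi(Q_j)\nabla Q_j$. By (9), this holds with an extra $1/8$ on the right at each counted time. Sum from the first counted time to the last. The left side totals at most $\phi(i+2)=9/2$, so (9) and (10) give
$$\nu_{ji}\le16\max_t|\mathcal M_{ji}(t)|+\tilde O(ns^2+ms).$$
Here $\mathcal M_{ji}$ is the martingale part of $\sum_u\dot\phi(Q_j)\nabla(M_j-\beta)$.

By Doob's inequality and Cauchy–Schwarz, uniformly in $i$,
$$\sum_{j\in F}\mathbb E\max_t|\mathcal M_{ji}(t)|=O\Big(\sqrt{m\textstyle\sum_u(L^3\omega_u+ms)}\Big)=\tilde O(m\sqrt{ns}).$$
Markov's inequality now shows that w.h.p.
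$$\sum_{j\in F}\sum_{i=-1}^n\frac{1+\nu_{ji}}{i+2}=\tilde O\big(m(n^{1/3}+ms)\big).\tag{11}$$

*Summation.* Since $n\Delta<1$, only times with $Q_j>-1$ contribute to $\Psi$. Also $|V_j|\ge|Q_j|/n$. Split the times with $Q_j\in[i,i+1)$ into maximal runs of consecutive times that have no miss before their last time.

A run either ends in a counted miss, leaves the window downward, or reaches time $N$. After a downward exit, a return requires a counted miss, because upward jumps are smaller than one. So there are at most $1+\nu_{ji}$ runs.

Within a run, $Q_j$ falls by at least $s/3$ per step. The run therefore contributes $O((\Delta+\Delta^2nL/s)/(i+2))$ to $\Psi$. By (11), the total is
$$\tilde O\big((s^2+1/m)(n^{1/3}+ms)\big)=\tilde O\big(n^{-1/3}+m/n+n^{1/3}/m\big)=o(1).\qquad∎$$

### C.3 Proof of Theorem 2(b)

Below the threshold, we can fix $t\in(1/2,1)$ and $\delta>0$ with $t^2J/2\le(1/3-3\delta)L$ for large $n$. Let $k_0=\lceil1/(s\sqrt L)\rceil$ and $\mathcal K=\{k_0+1,\dots,2k_0\}$. Then $|\mathcal K|=n^{1/3-o(1)}$.

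**Edges into an early arrival.** By Lemma 1, the expected number of misses before time $2k_0$ is $O(\sqrt L/s)$. So w.h.p. there are at most $L^{3/4}/s$ of them. In that case, at each time $k\in\mathcal K$, only $O(L^{3/4}/s)$ nodes have $\theta_j<1$.

Only these nodes can have $p_j>\theta_j$, and each by at most $2s$. Since $\sum_j(\theta_j-p_j)=D/k\le2$, we get $\sum_j|p_j-\theta_j|=O(L^{3/4})$ for both labels. By Lemma 6(b), the event $B_k=\{\ell_k^{\rm in}\ge e^{-L^{4/5}}\}$ satisfies
$$\mathbb P(B_k\mid\mathcal H_k^+)\ge e^{-L^{4/5}}.\tag{12}$$

**Planting.** For $k\in\mathcal K$, define a law $\mathbb P_k$ by changing the process in two ways. Let $R_k$ denote the running likelihood ratio of $\mathbb P_k$ to $\mathbb P$.

1. At time $k$, if (12) holds, condition the edges into $k$ on $B_k$.
2. At each time $u\ge u_{\rm late}$, draw $A_{ku}$ with probability $p_k+t(p_k'-p_k)$. Do this only if $|p_k'-p_k|\le\min(p_k,q_k)$ and $R_k$ has not yet exceeded $n^{1/3-2\delta}$.

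Then $R_k\le2n^{1/3-2\delta}$. Under $\mathbb P$, each $R_k$ is a martingale of mean one. So is $R_kR_l$ for $k\ne l$, because at every step the two modifications involve disjoint, conditionally independent edges. The average of the final values $R_k$ therefore has variance at most $2n^{1/3-2\delta}/|\mathcal K|=o(1)$.

Hence the uniform mixture of the laws $\mathbb P_k$ is within $o(1)$ of $\mathbb P$ in total variation. It suffices to prove that $\ell_k>1$ w.h.p. when $k$ is uniform in $\mathcal K$ and the labeled graph is drawn from $\mathbb P_k$. Regularity, (12) and Lemma 8 all carry over to this mixture. In particular, $B_k$ holds w.h.p.

**The share of $k$.** Initially $\theta_k\le s\sqrt L$. Stop if $\theta_k$ exceeds $sL$. Until then, $A_{ku}$ has conditional mean $\theta_k+\lambda_u+O(s\theta_k)$, and the martingale part of $\theta_k$ has variance $O(sL/k_0)=O(s^2L^{3/2})$. By (1), w.h.p.
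$$\theta_k(u)=\sum_{k<v<u}\frac{\lambda_v}{v+1}+o(sL).$$
By (8), the stop never occurs, and $\theta_k(u)=(1+o(1))\theta_*$ for all $u\ge m$.

**Late followers of $k$.** For $u\ge u_{\rm late}$, we have $p_k=(1+o(1))\theta_*$ and $p_k'-p_k=-(1+o(1))y_ky_us\theta_*$. While the second modification is active, Taylor expansion gives the conditional means
$$\mathbb E_k\log r_{ku}=\big(t-\tfrac12+o(1)\big)s^2\theta_*,\qquad\mathbb E_k\nabla\log R_k=\big(\tfrac{t^2}2+o(1)\big)s^2\theta_* .$$
Both conditional variances are $O(s^2\theta_*)$, so they sum to $O(L)$. By Doob's inequality, w.h.p. $\log R_k\le t^2J/2+o(L)$ at all times, and the modification is never switched off. W.h.p. these factors of $\ell_k$ then multiply to
$$\exp\big((t-\tfrac12+o(1))J\big)=n^{\Omega(1)} .$$

**All remaining factors.** Their edges keep their original conditional probabilities. We show that their Hellinger sum $H$ tends to zero, using (4) with $\theta_k\le sL$.

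The pairs $(k,u)$ with $k<u<u_{\rm late}$ have $h^2=O(s^2\theta_k)$. They contribute $O(u_{\rm late}s^3L)=O(1/L)$.

For $j\ne k$, we have $p_j\ge\theta_j/2\ge1/(2u)$ and $\sum_j\theta_j\le m+2$. At each time, (4) therefore gives
$$\sum_{j\ne k}\frac{(p_j-p_j')^2}{p_j}=\tilde O(s^4).$$
This bounds all the terms $(\sqrt{p_j}-\sqrt{p_j'})^2$. Up to a constant, it also bounds the terms $(\sqrt{q_j}-\sqrt{q_j'})^2$ with $\theta_j\le1/2$. Their total over time is $\tilde O(ns^4)=o(1)$.

At each time, at most $3m$ nodes have $\theta_j>1/2$, and the bound in (4) is at most $\Delta$. Those with $y_j\ne y_u$ have $q_j\ge\eta$. They contribute at most
$$\sum_u\frac{3m\Delta^2}\eta=\tilde O\Big(\sum_u\frac{s^3}{\min(u,m)}\Big)=\tilde O(1/m).$$
Those with $y_j=y_u$ have $q_j=(V_j)_+$ and $|V_j-V_j'|\le\Delta$. Hence $(\sqrt{q_j}-\sqrt{q_j'})^2\le\psi(V_j)$, and they contribute at most $\Psi$, which tends to zero by Lemma 8.

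By Lemma 6(a), the product of the remaining factors tends to one in probability. Altogether, w.h.p.
$$\ell_k\ge\tfrac12\,e^{-L^{4/5}}\,n^{\Omega(1)}>1.\qquad∎$$
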